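# Counting sets of weak sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adding a linear term to a convex function changes its set of minimizers. We ask how many of the resulting sets can be sets of weak sharp minima. For a proper lower semi-continuous convex function with separable domain in an Asplund space, there are only countably many. This remains true if weak sharpness is required at just one point, or is replaced by the normal cone inclusion of Burke and Deng with a constant that varies from point to point. The qualitative half of that inclusion forces countability if and only if the space is finite dimensional.

Countability characterizes Asplund spaces. Every other Banach space contains a compact convex set whose extreme points form an arc and are uniformly sharp. More generally, a compact metric space of finite topological dimension arises in this way in an infinite dimensional Banach space if and only if its Cantor–Bendixson height does not exceed the Szlenk index of the space.

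**Keywords:** weak sharp minima, normal cone inclusion, linear perturbation, Asplund space, Szlenk index

## 1. Introduction

Let $X$ be a real Banach space and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and convex. For $v\in X^*$, called a *tilt*, put

$$\bar S(v)=\arg\min\,(f-\langle v,\cdot\rangle)=\{x\in X\mid v\in\partial f(x)\}.$$

We call the nonempty sets of this form the *solution sets* of $f$. Constraints are included in $f$. A solution set $\bar S(v)$ is a set of *weak sharp minima* with modulus $\alpha>0$ if

$$f(y)\ge f(x)+\langle v,y-x\rangle+\alpha\operatorname{dist}(y\mid\bar S(v))\tag{1}$$

for all $x\in\bar S(v)$ and $y\in X$. If the set is a singleton, its element is a *sharp minimizer*. The set is *weak sharp at* $\bar x\in\bar S(v)$ if, for some $\alpha>0$, (1) holds for all $y$ near $\bar x$. A solution set is said to have one of these properties if it has it for at least one tilt that produces it.

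Weak sharp minima were introduced by Ferris (1988) and developed in finite dimensions by Burke and Ferris (1993). Burke and Deng (2002) carried the theory to normed spaces and separated its global, bounded and local forms. Their central tool is the inclusion

$$\alpha\mathbb B^\circ\cap N_{\bar S(v)}(x)\subset\partial f(x)-v,\tag{2}$$

which (1) implies at every $x\in\bar S(v)$. Their Lemma 3.1 splits (2) into a quantitative condition involving $\alpha$ and the qualitative condition

$$\operatorname{cone}(\partial f(x)-v)=N_{\bar S(v)}(x).\tag{3}$$

That theory examines one solution set at a time. Here we ask how many solution sets of a single function can satisfy these conditions, and how they can be arranged. A polyhedral function on $\mathbb R^n$ has finitely many solution sets, and all are weakly sharp (Mangasarian and Meyer, 1979). A general convex function can have a continuum of solution sets. We have not found the question of how many can be weakly sharp in the literature.

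The closest earlier results concern single points with large subdifferentials. A convex body in $\mathbb R^n$ has only countably many vertices. Anderson and Klee (1952), Zajíček (1979) and Veselý (1986) give much more general smallness theorems for singular points. Those results do not count solution sets. In infinite dimensions a set of weak sharp minima may have empty relative interior, and $\partial f$ may be a singleton at most of its points. In another direction, Drusvyatskiy and Lewis (2011) describe the minimizers for almost every tilt in $\mathbb R^n$, which disregards the tilts with more than one minimizer.

Our answer has three parts.

First, suppose that $X$ is Asplund and $\operatorname{dom}(f)$ is separable. Then only countably many solution sets are weak sharp at even one point (Theorem 2.2). Likewise, only countably many satisfy (2) at every point, even when $\alpha$ depends on the point (Theorem 3.3). Condition (3) alone suffices exactly in finite dimensions (Theorem 3.4). For semialgebraic functions on $\mathbb R^n$ the number is finite (Corollary 3.5).

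Second, countability characterizes Asplund spaces (Theorem 4.4). In any other Banach space, the sharp vertices of a compact convex set can fill a topological cube of any finite dimension, with a common modulus.

Third, the depth to which uniformly sharp minimizers with bounded tilts can accumulate is measured by the Szlenk index (Theorem 5.2). This determines which finite dimensional compact metric spaces occur as uniformly sharp sets of vertices in a given infinite dimensional space (Theorem 6.1). It also describes countable values of the Szlenk index in terms of optimization problems on $X$. A different description within $X$, by weakly null trees, is given by Causey (2015).

We follow the notation of Burke and Deng (2002). The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^\circ$, and both norms are written $\|\cdot\|$. For a convex set $C$, the indicator function is $\psi_C$, the normal cone at $x$ is $N_C(x)$, and $\operatorname{cone}(C)=\bigcup_{\lambda\ge0}\lambda C$. A Banach space is *Asplund* if each of its separable closed subspaces has a separable dual (Phelps, 1993). Reflexive spaces and $c_0$ are Asplund, while $\ell_1$, $L_1[0,1]$ and $C[0,1]$ are not. Countable sets may be finite, and $f$ always denotes a proper lower semi-continuous convex function. The principal results that we quote are collected in Appendix A.

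## 2. Fundamental results

We begin by showing that distinct weakly sharp solution sets require well separated tilts. Part 1 of the lemma is a local form of the familiar stability of weak sharp minima under small perturbations. See Mangasarian and Meyer (1979) and Ferris and Mangasarian (1991), and, for singletons, Polyak (1987) and Domínguez Corella (2026).

**LEMMA 2.1** *Let $v,w\in X^*$ and $\alpha>0$, with $\bar S(v)\ne\emptyset$.*

1. *Suppose that (1) holds for all $y$ in an open set $O$. If $\bar S(w)$ meets $O$ and $\|w-v\|<\alpha$, then $\bar S(w)\subset\bar S(v)$.*
2. *If $x\ne y$ are sharp minimizers with modulus $\alpha$ for the tilts $v$ and $w$, respectively, then $\|v-w\|\ge2\alpha$.*

*Proof.* 1. Let $y\in\bar S(w)\cap O$. For every $x\in\bar S(v)$,

$$\alpha\operatorname{dist}(y\mid\bar S(v))\le f(y)-f(x)-\langle v,y-x\rangle\le\langle w-v,y-x\rangle\le\|w-v\|\,\|y-x\|.$$

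Taking the infimum over $x$ shows that $y\in\bar S(v)$.

Now let $y'\in\bar S(w)$. The function $f-\langle v,\cdot\rangle$ is affine on $[y,y']$. By what we have just proved, it takes its minimum value at all points of this segment near $y$. Hence $y'\in\bar S(v)$.

2. Adding the two instances of (1) gives $\langle w-v,y-x\rangle\ge2\alpha\|y-x\|$. ■

We shall use the following reduction twice. Let $Y$ be the closed linear span of $\operatorname{dom}(f)$. Restricting $f$ and the tilts to $Y$ leaves the solution sets unchanged and preserves (1). It also preserves (2), because a normal vector in $Y^*$ has an extension to $X$ with the same norm, and this extension is again normal. Thus, if $X$ is Asplund and $\operatorname{dom}(f)$ is separable, we may assume that $X$ and $X^*$ are separable.

**THEOREM 2.2** *If $X$ is Asplund and $\operatorname{dom}(f)$ is separable, then only countably many solution sets of $f$ are weak sharp at some point.*

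*Proof.* Assume that $X$ and $X^*$ are separable, and fix a countable base for the topology of $X$. To each solution set in question, assign a tilt $v$, a rational $\alpha>0$ and a basic open set $O$ meeting $\bar S(v)$, such that (1) holds for $y\in O$.

There are countably many pairs $(O,\alpha)$. By Lemma 2.1, the tilts of distinct sets with the same pair are at least $\alpha$ apart. A separable space contains only countably many such tilts. ■

REMARKS

1. The theorem covers global, boundedly and local weak sharp minima in the sense of Burke and Deng (2002).
2. Separability cannot be omitted. In a nonseparable Hilbert space, each member $e$ of an orthonormal basis is a sharp minimizer of $-\langle e,\cdot\rangle$ over the closed convex hull of the basis.

## 3. The normal cone inclusion and its qualitative half

Theorem 2.2 uses a modulus that is valid on a neighborhood. We now show that no such uniformity is needed if (2) holds at every point. The proof uses the two halves of (2) for different purposes. The quantitative half limits the number of solution sets through a given point. The qualitative half forces each solution set to pass through one of countably many points.

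**LEMMA 3.1** *Let $x\in\bar S(v)\cap\bar S(w)$, and suppose that (2) holds at $x$ for the tilt $v$. If $\|w-v\|\le\alpha/2$, then $\bar S(w)\subset\bar S(v)$.*

*Proof.* For $y\in\bar S(v)$ we have $\langle v,y-x\rangle=f(y)-f(x)\ge\langle w,y-x\rangle$. Hence $w-v\in N_{\bar S(v)}(x)$, and (2) gives $2w-v\in\partial f(x)$. For $y\in\bar S(w)$ it follows that

$$\langle w,y-x\rangle=f(y)-f(x)\ge\langle2w-v,y-x\rangle.$$

Therefore $f(y)-f(x)\le\langle v,y-x\rangle$, and so $y\in\bar S(v)$. ■

The next lemma holds in every Banach space. Its second step is a local maximality argument in the spirit of Simons (1993).

**LEMMA 3.2** *Suppose that (3) holds at every point of the solution set $\bar S=\bar S(v)$. Then there are $x_0\in\bar S$, $w_0\in\partial f(x_0)$ and $\eta>0$ such that*

$$w\in\partial f(y),\quad\|y-x_0\|\le\eta,\quad\|w-w_0\|\le\eta\quad\Longrightarrow\quad y\in\bar S.$$

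*Proof.* We may assume that $v=0$. The set

$$\mathcal N=\{(x,u)\mid x\in\bar S,\ u\in N_{\bar S}(x)\}$$

is nonempty and norm closed in $X\times X^*$. For $x\in\bar S$ the set $\partial f(x)$ is convex and contains $0$. Hence, by (3), the closed sets

$$\mathcal N_k=\{(x,u)\in\mathcal N\mid u/k\in\partial f(x)\},\qquad k=1,2,\dots,$$

cover $\mathcal N$. By Baire's theorem, some $\mathcal N_k$ has nonempty interior in $\mathcal N$. The homeomorphism $(x,u)\mapsto(x,u/k)$ of $\mathcal N$ carries $\mathcal N_k$ onto $\mathcal N_1$. Thus there are $(x_0,w_0)\in\mathcal N_1$ and $\eta>0$ such that

$$(x,u)\in\mathcal N,\quad\|x-x_0\|\le4\eta,\quad\|u-w_0\|\le4\eta\quad\Longrightarrow\quad u\in\partial f(x).\tag{4}$$

Let $(y,w)$ be as in the statement, and put $h(x)=2\eta\|x-y\|-\langle w,x\rangle$. Since $w_0\in N_{\bar S}(x_0)$, every $x\in\bar S$ satisfies

$$h(x)-h(x_0)\ge2\eta(\|x-x_0\|-2\eta)-\eta\|x-x_0\|=\eta(\|x-x_0\|-4\eta).$$

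In particular, $h$ is bounded below on $\bar S$. Ekeland's principle gives a point $x\in\bar S$ with $h(x)\le h(x_0)$ that minimizes $h+\eta\|\cdot-x\|$ over $\bar S$. The preceding inequality shows that $\|x-x_0\|\le4\eta$.

By the sum rule there are $j,b\in\mathbb B^\circ$ with $\langle j,x-y\rangle=\|x-y\|$ and

$$u:=w-2\eta j-\eta b\in N_{\bar S}(x).$$

Since $\|u-w_0\|\le4\eta$, (4) gives $u\in\partial f(x)$. Monotonicity of $\partial f$ now yields

$$0\le\langle u-w,x-y\rangle\le-\eta\|x-y\|.$$

Hence $y=x\in\bar S$. ■

**THEOREM 3.3** *Let $X$ be Asplund and let $\operatorname{dom}(f)$ be separable. Then only countably many solution sets of $f$ satisfy (2) at each of their points $x$, with a constant $\alpha=\alpha(x)>0$.*

*Proof.* Assume that $X$ and $X^*$ are separable. Choose a norm dense sequence $(x_i,w_i)$ in the graph of $\partial f$. Since (2) implies (3), Lemma 3.2 shows that each solution set in question contains some $x_i$.

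Assign to the set its tilt, such an index $i$, and a rational $\alpha>0$ for which (2) holds at $x_i$. By Lemma 3.1, the tilts of distinct sets with the same pair $(i,\alpha)$ are more than $\alpha/2$ apart. Hence each pair is assigned to only countably many sets. ■

It remains to decide whether the quantitative half is needed at all.

**THEOREM 3.4** *For a Banach space $X$, the following statements are equivalent:*

1. *$X$ is finite dimensional.*
2. *For every $f$, only countably many solution sets satisfy (3) at each of their points.*

*If $X$ is infinite dimensional, then an equivalent norm $f$ has a continuum of such solution sets.*

*Proof.* [1 ⇒ 2]: Let $\bar S=\bar S(v)$ satisfy (3) at a relative interior point $x$, and let $x+L$ be its affine hull. The convex set $\partial f(x)-v$ generates the subspace $N_{\bar S}(x)=L^\perp$. It therefore contains $\alpha\mathbb B^\circ\cap L^\perp$ for some $\alpha>0$. Consequently,

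$$f(y)-f(x)-\langle v,y-x\rangle\ge\alpha\operatorname{dist}(y\mid x+L)\qquad\text{for all }y.$$

For $y$ near $x$, the distance on the right equals $\operatorname{dist}(y\mid\bar S)$. Thus $\bar S$ is weak sharp at $x$, and Theorem 2.2 applies.

[2 ⇒ 1]: Let $X$ be infinite dimensional. Choose a biorthogonal sequence $(e_n,e_n^*)_{n\ge1}$, scaled so that $\|e_n\|\le1/n$. Choose $\epsilon_n>0$ with $\sum_n\epsilon_n\|e_n^*\|\le1/2$. Write $w_n=\langle w,e_n\rangle$ and put

$$g_n(w)=(|w_n|-\epsilon_n)+\sum_{j<n}2^{-j}(|w_j|-\epsilon_j),\qquad K=\{w\in\mathbb B^\circ\mid g_n(w)\le0\ \ \forall n\}.$$

The set $K$ is convex, symmetric and weak\* compact, and it contains $(\epsilon_1/4)\mathbb B^\circ$. Hence $f(x)=\max_{w\in K}\langle w,x\rangle$ is an equivalent norm.

For $\sigma\in\{-1,1\}^{\mathbb N}$, put

$$v_\sigma=\sum_n\sigma_n\epsilon_ne_n^*\in K,\qquad p_n^\sigma=\sigma_ne_n+\sum_{j<n}2^{-j}\sigma_je_j,\qquad T_\sigma=\operatorname{cone}(K-v_\sigma).$$

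We claim that

$$T_\sigma=\{u\in X^*\mid\langle u,p_n^\sigma\rangle\le0\ \ \forall n\}.\tag{5}$$

The inclusion from left to right follows from $g_n(w)\ge\langle w-v_\sigma,p_n^\sigma\rangle$.

Conversely, let $u$ belong to the right-hand side. We show that $v_\sigma+tu\in K$ for small $t>0$. This vector lies in $\mathbb B^\circ$ for small $t$, so only the constraints $g_n\le0$ need checking. Put $a_n=\sigma_nu_n$ and $A_n=\sum_{j\le n}2^{-j}a_j$, with $A_0=0$. Then $a_n\to0$ and $a_n+A_{n-1}\le0$, and hence

$$A_n\le(1-2^{-n})A_{n-1}.$$

If all $a_n$ vanish, then $g_n(v_\sigma+tu)=0$ for all $n$. Otherwise the first nonzero $a_n$ is negative. Since $\prod_n(1-2^{-n})>0$, there is $c>0$ with $A_n\le-c$ for all large $n$. Choose $N$ with $A_N\le-c$ and $|a_j|\le c/2$ for $j>N$. If $t|a_j|\le\epsilon_j$ for $j\le N$, then

$$g_n(v_\sigma+tu)=t(a_n+A_{n-1})\le0\quad(n\le N),\qquad g_n(v_\sigma+tu)\le t\left(\tfrac c2+A_N+\tfrac c2\right)\le0\quad(n>N).$$

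This proves (5). In particular, $T_\sigma$ is weak\* closed.

The solution set $\bar S(v_\sigma)$ is the polar cone of $T_\sigma$ in $X$. For $x\in\bar S(v_\sigma)$, the bipolar theorem gives $N_{\bar S(v_\sigma)}(x)=T_\sigma\cap x^\perp$. Also, $\partial f(x)-v_\sigma=(K-v_\sigma)\cap x^\perp$. Thus (3) holds at $x$.

Finally, suppose that $\bar S(v_\sigma)=\bar S(v_\tau)$. This set contains every $p_n^\sigma$, and both $v_\sigma$ and $v_\tau$ agree with $f$ on it. The vectors $p_n^\sigma$ span all the $e_n$, so $\sigma=\tau$. ■

**COROLLARY 3.5** *If $X=\mathbb R^n$ and $f$ is semialgebraic, then only finitely many solution sets satisfy (3) at each of their points. In particular, only finitely many are sets of weak sharp minima.*

*Proof.* By the Tarski–Seidenberg theorem, the set of tilts in question is semialgebraic, as is the equivalence relation $\bar S(v)=\bar S(w)$ on it. Part 5 of Theorem A.1 provides a semialgebraic set of representatives. This set is countable by Theorem 3.4, and hence finite. ■

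For example, fix the feasible set of a semidefinite program and let the linear objective vary. Only finitely many faces ever occur as sets of weak sharp minima.

## 4. Cubes of sharp vertices

We next show that the Asplund hypothesis is necessary, even for linear objectives over a compact set.

**DEFINITION 4.1** *A point $x$ of a closed convex set $C$ is a* sharp vertex *with modulus $\alpha>0$ if there is $v\in\mathbb B^\circ$ such that*

$$\langle v,x-y\rangle\ge\alpha\|x-y\|\qquad\text{for all }y\in C.\tag{6}$$

*A compact convex set is* uniformly sharp *if all its extreme points are sharp vertices with a common modulus.*

Thus the sharp vertices of $C$ are the sharp minimizers of the tilts of $\psi_C$. By Lemma 2.1, the uniformly sharp sets in a finite dimensional space are exactly the polytopes.

**LEMMA 4.2** *Let $M\subset X$ be nonempty and compact, and let $\alpha>0$. Suppose that for each $x\in M$ there is $v\in\mathbb B^\circ$ satisfying the inequality in (6) for all $y\in M$. Then the closed convex hull $C$ of $M$ is uniformly sharp, and its set of extreme points is $M$.*

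*Proof.* The set $C$ is compact by Mazur's theorem. For fixed $x$ and $v$, the points $y$ satisfying the inequality form a closed convex set, so (6) holds. Hence each point of $M$ is a sharp vertex and is extreme. By Milman's theorem, there are no other extreme points. ■

For instance, in $C[0,1]$ take the functions $x_t=-|t-\cdot|$, $0\le t\le1$. Evaluation at $t$ exposes $x_t$ with modulus $1$, so these functions form an arc of sharp vertices. The next theorem finds such configurations in every space that is not Asplund. It combines a theorem of Stegall (1975) with the multiscale embedding idea of Assouad (1983).

**THEOREM 4.3** *Suppose that $X$ is not Asplund, and let $M$ be a nonempty compact metric space of finite topological dimension. Then $X$ contains a uniformly sharp set whose set of extreme points is homeomorphic to $M$.*

*Proof.* By Part 4 of Theorem A.1, we may assume that $M\subset[0,1]^d$. Put $c=14\cdot3^d$ and $\epsilon=1/(4c)$.

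Let $\mathcal D_n$, $n\ge0$, be the family of closed dyadic subcubes of $[0,1]^d$ with side $2^{-n}$. Identify these cubes with the binary words of length $nd$, so that subcubes correspond to extensions of words. For each $t\in[0,1]^d$, fix a decreasing sequence of cubes $Q_n(t)\in\mathcal D_n$ containing $t$.

Apply Part 1 of Theorem A.1 in a separable subspace with nonseparable dual, and extend the functionals to $X$ by the Hahn–Banach theorem. We obtain vectors $x_Q\in2\mathbb B$ and functionals $v_t\in\mathbb B^\circ$ such that, for $Q\in\mathcal D_n$,

$$|\langle v_t,x_Q\rangle-1|\le\epsilon\ \text{ if }Q=Q_n(t),\qquad|\langle v_t,x_Q\rangle|\le\epsilon\ \text{ otherwise}.\tag{7}$$

Using the maximum norm on $\mathbb R^d$, define

$$\phi_Q(t)=\max\{0,\,1-2^n\operatorname{dist}(t\mid Q)\}\quad(Q\in\mathcal D_n),\qquad\gamma(t)=\sum_{n\ge0}2^{-n/2}\sum_{Q\in\mathcal D_n}\phi_Q(t)\,x_Q.$$

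At each level, at most $3^d$ of the numbers $\phi_Q(t)$ are nonzero. Hence the series converges.

Let $s\ne t$ and $\rho=\|s-t\|_\infty$. Splitting the sum where $2^n\rho$ passes $1$, we obtain

$$\sum_{n\ge0}2^{-n/2}\sum_{Q\in\mathcal D_n}|\phi_Q(t)-\phi_Q(s)|\le2\cdot3^d\sum_{n\ge0}2^{-n/2}\min\{1,2^n\rho\}\le c\sqrt\rho.\tag{8}$$

In particular, $\|\gamma(t)-\gamma(s)\|\le2c\sqrt\rho$. Since $\phi_{Q_n(t)}(t)=1$, (7) and (8) also give

$$\langle v_t,\gamma(t)-\gamma(s)\rangle\ge\sum_{n\ge0}2^{-n/2}\bigl(1-\phi_{Q_n(t)}(s)\bigr)-\epsilon c\sqrt\rho.$$

Every term of the last sum is nonnegative. Choose $n$ with $\rho/4<2^{-n}\le\rho/2$. Then $\operatorname{dist}(s\mid Q_n(t))\ge2^{-n}$, so the corresponding term is $2^{-n/2}>\sqrt\rho/2$. Therefore

$$\langle v_t,\gamma(t)-\gamma(s)\rangle\ge\frac{\sqrt\rho}{4}\ge\frac1{8c}\|\gamma(t)-\gamma(s)\|.$$

Thus $\gamma$ is continuous and injective, and Lemma 4.2 applies to $\gamma(M)$. ■

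We can now state the characterization.

**THEOREM 4.4** *For a Banach space $X$, the following statements are equivalent:*

1. *$X$ is Asplund.*
2. *Every $f$ with separable domain has only countably many solution sets that are weak sharp at some point.*
3. *Every $f$ with separable domain has only countably many solution sets that satisfy (2) at each point $x$ with some $\alpha(x)>0$.*
4. *Every $f$ with separable domain has only countably many solution sets that are sets of weak sharp minima.*
5. *Every compact convex subset of $X$ has only countably many sharp vertices.*

*Proof.* Statement 1 implies Statements 2 and 3 by Theorems 2.2 and 3.3. Each of these implies Statement 4, since (1) implies both its local form and (2). Taking $f=\psi_C$ gives [4 ⇒ 5]. Theorem 4.3 with $M=[0,1]$ gives [5 ⇒ 1]. ■

## 5. Accumulation of weak sharp minima

We now fix the modulus and bound the tilts. Let $\mathcal W_\alpha(f)$ be the family of solution sets that are sets of weak sharp minima with modulus $\alpha$ for some tilt in $\mathbb B^\circ$. If $\dim X=n$, Lemma 2.1 and a comparison of volumes show that this family has at most $(1+2/\alpha)^n$ members. In infinite dimensions its members can accumulate.

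Give $\mathcal W_\alpha(f)$ the Wijsman topology, that of pointwise convergence of the distance functions. Identify its singleton members with a subset $V_\alpha(f)$ of $X$. On this subset the Wijsman topology is the norm topology.

For a topological space $M$, let $M^{(\xi)}$ be the Cantor–Bendixson derived set of order $\xi$. It is obtained by removing isolated points at successor stages and intersecting at limit stages.

On the dual side, for $\epsilon>0$, put $K_\epsilon^0=\mathbb B^\circ$ and

$$K_\epsilon^{\xi+1}=\{v\in K_\epsilon^\xi\mid\text{every weak}^*\text{ neighborhood of }v\text{ contains some }w\in K_\epsilon^\xi\text{ with }\|w-v\|>\epsilon\}.$$

Again take intersections at limit stages. The *Szlenk index* $\operatorname{Sz}(X)$ is the least ordinal $\xi$ such that $K_\epsilon^\xi=\emptyset$ for all $\epsilon>0$. It is $\infty$ if there is no such ordinal.

The usual definition asks instead that every weak\* neighborhood of $v$ meet the set in a subset of diameter greater than $\epsilon$. Our derivation lies between the usual ones with parameters $2\epsilon$ and $\epsilon$, so the index is the same.

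The following lemma turns the dual derivation into accumulating points of $X$. The modulus does not deteriorate as the ordinal increases.

**LEMMA 5.1** *Let $0<2\alpha<\epsilon$, let $\xi$ be a countable ordinal, and let $U$ be a weak\* open set containing a point $v\in K_\epsilon^\xi$. Then there are a countable compact set $M\subset X$ with $0\in M^{(\xi)}$, a function $\varphi:M\to\mathbb R$ with $\varphi(0)=0$, and functionals $v_x\in U\cap\mathbb B^\circ$, $x\in M$, such that*

$$\varphi(y)-\varphi(x)-\langle v_x,y-x\rangle\ge\alpha\|y-x\|\qquad\text{for all }x,y\in M.\tag{9}$$

*Proof.* Inequality (9) forces $\varphi$ to be $1$-Lipschitz. It is preserved when $M$ and the values of $\varphi$ are multiplied by the same positive number.

We use transfinite induction. For $\xi=0$, take $M=\{0\}$ and $v_0=v$. Let $\xi>0$, which forces $\epsilon<2$. Choose $\eta\in(0,1/6)$ with

$$\epsilon/2-11\eta\ge\alpha(1+3\eta).\tag{10}$$

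Choose also ordinals $\xi_1\le\xi_2\le\dots<\xi$ with $\sup_j(\xi_j+1)=\xi$. Since $v\in K_\epsilon^{\xi_j+1}$, we can recursively select $w_j\in K_\epsilon^{\xi_j}$ and unit vectors $z_j\in X$ such that $w_j$ belongs to the weak\* open set

$$U_j=\{w\in U\mid\langle w-v,z_j\rangle>\epsilon,\ \ |\langle w-v,z_i\rangle|<\eta\ \text{ for }i<j\}.$$

Apply the induction hypothesis to $\xi_j$, $w_j$ and $U_j$. This gives $M_j$, $\varphi_j$ and functionals $v_y^j\in U_j\cap\mathbb B^\circ$. Rescale so that $M_j\subset\eta^{j+1}\mathbb B$, and put

$$M=\{0\}\cup\bigcup_{j\ge1}(\eta^jz_j+M_j).$$

The blocks $\eta^jz_j+M_j$ are compact, pairwise disjoint, do not contain $0$, and shrink to $0$. Hence $M$ is countable and compact. Moreover, $\eta^jz_j\in M^{(\xi_j)}$, so $0\in M^{(\xi)}$.

Set $\varphi(0)=0$ and $v_0=v$. For $x=\eta^jz_j+y$ with $y\in M_j$, set

$$\varphi(x)=\eta^j\bigl(\langle v,z_j\rangle+\epsilon/2\bigr)+\varphi_j(y),\qquad v_x=v_y^j.$$

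Inequality (9) holds within each block.

For the remaining pairs, let $x$ lie in block $j$, and let $x'$ be $0$ or lie in a later block. Write $r=\eta^j$ and $\theta=\varphi-\langle v,\cdot\rangle$. We have

$$\|x-rz_j\|\le\eta r,\qquad\|x'\|\le2\eta r,\qquad|\theta(x)-r\epsilon/2|\le2\eta r,\qquad|\theta(x')|\le2\eta r.$$

The functionals $v_x-v$ and $v_{x'}-v$ have norm at most $2$. The first exceeds $\epsilon$ at $z_j$, and the second has absolute value less than $\eta$ there. Consequently,

$$\begin{aligned}
\theta(x)-\theta(x')-\langle v_{x'}-v,x-x'\rangle&\ge r(\epsilon/2-4\eta-\eta-6\eta),\\
\theta(x')-\theta(x)-\langle v_x-v,x'-x\rangle&\ge r(-\epsilon/2-4\eta+\epsilon-6\eta).
\end{aligned}$$

The left-hand sides are the two instances of the left-hand side of (9) for this pair. Since $\|x-x'\|\le r(1+3\eta)$, (10) completes the proof. ■

**THEOREM 5.2** *Let $\alpha>0$ and let $\xi$ be an ordinal.*

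1. *If $\mathcal W_\alpha(f)^{(\xi)}\ne\emptyset$ for some $f$, then $K_\epsilon^\xi\ne\emptyset$ for every $\epsilon\in(0,\alpha)$.*
2. *If $V_\alpha(f)^{(\xi)}\ne\emptyset$ for some $f$, then $K_\epsilon^\xi\ne\emptyset$ for every $\epsilon\in(0,2\alpha)$.*
3. *If $\xi$ is countable and $K_\epsilon^\xi\ne\emptyset$ for some $\epsilon>2\alpha$, then $V_\alpha(f)^{(\xi)}\ne\emptyset$ for some Lipschitz convex function $f$.*

REMARK. No separability is assumed. If $X$ is Asplund, Part 1 and Theorem A.1 show that every nonempty subfamily of $\mathcal W_\alpha(f)$ has an isolated member. Hence every continuous map from a connected space into $\mathcal W_\alpha(f)$ is constant.

*Proof.* 1. Write $\mathcal W=\mathcal W_\alpha(f)$. Let $\Gamma_0$ consist of the pairs $(F,v)\in\mathcal W\times\mathbb B^\circ$ for which $F=\bar S(v)$ and (1) holds for all $y\in X$. Give $\mathbb B^\circ$ the weak\* topology.

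We first show that $\Gamma_0$ is closed. Let a net $(F_i,v_i)$ in $\Gamma_0$ converge to $(F,v)$, and let $x\in F$. There are points $x_i\in F_i$ converging to $x$ in norm. The $v_i$ are bounded and $f$ is lower semi-continuous. Passing to the limit in (1) therefore gives

$$f(y)\ge f(x)+\langle v,y-x\rangle+\alpha\operatorname{dist}(y\mid F)\qquad\text{for all }y\in X.$$

Since $x\in F$ was arbitrary and $F$ is closed, $F=\bar S(v)$ and $(F,v)\in\Gamma_0$.

Let $\Gamma_{\zeta+1}$ consist of those $(F,v)\in\Gamma_\zeta$ every neighborhood of which contains a pair $(G,w)\in\Gamma_\zeta$ with $G\ne F$. Take intersections at limit stages. At each successor stage a relatively open set is removed, so every $\Gamma_\zeta$ is closed.

We claim that every $F\in\mathcal W^{(\zeta)}$ is the first coordinate of a member of $\Gamma_\zeta$. This is clear for $\zeta=0$. If $F\in\mathcal W^{(\zeta+1)}$, the induction hypothesis gives a net $(F_i,v_i)$ in $\Gamma_\zeta$ with $F_i\to F$ and $F_i\ne F$. A weak\* cluster point $v$ of the $v_i$ satisfies $(F,v)\in\Gamma_{\zeta+1}$. At a limit stage, the fibers over $F$ form a decreasing family of nonempty weak\* compact sets, and so have a common point. This proves the claim.

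By Lemma 2.1, pairs $(F,v),(G,w)\in\Gamma_0$ with $F\ne G$ satisfy $\|v-w\|\ge\alpha>\epsilon$. Induction now shows that the second coordinate of every member of $\Gamma_\zeta$ lies in $K_\epsilon^\zeta$. Together with the claim, this proves Part 1.

2. Repeat the argument with $\mathcal W$ replaced by its singleton members, and use Part 2 of Lemma 2.1.

3. Apply Lemma 5.1 with $U=X^*$, and define

$$f(y)=\sup_{x\in M}\bigl[\varphi(x)+\langle v_x,y-x\rangle+\alpha\|y-x\|\bigr].$$

This function is convex and Lipschitz. By (9), it agrees with $\varphi$ on $M$. Hence $M\subset V_\alpha(f)$. ■

**EXAMPLE 5.3** Let $X$ be an infinite dimensional Hilbert space. If $w$ tends weakly to $v$, then

$$\|w\|^2=\|v\|^2+\|w-v\|^2+o(1).$$

Also, every weak neighborhood of $v$ contains a line through $v$ orthogonal to $v$. By induction, if $k\epsilon^2<1$, then $K_\epsilon^k$ lies between the open and closed balls of radius $\sqrt{1-k\epsilon^2}$ about the origin. If $k\epsilon^2>1$, it is empty.

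Thus $\operatorname{Sz}(X)=\omega$. Sharp minimizers with modulus $\alpha$ and tilts in $\mathbb B^\circ$ can accumulate to order $k$ when $4k\alpha^2<1$, and cannot when $4k\alpha^2>1$.

## 6. A classification theorem

The *height* $h(M)$ of a nonempty compact metric space is the least ordinal $\xi$ with $M^{(\xi)}=\emptyset$, or $\infty$ if there is none. It is a countable successor ordinal when $M$ is countable, and is $\infty$ otherwise. We regard $\infty$ as greater than every ordinal.

**THEOREM 6.1** *Let $X$ be an infinite dimensional Banach space, and let $M$ be a nonempty compact metric space of finite topological dimension. The following statements are equivalent:*

1. *$M$ is homeomorphic to the set of extreme points of a uniformly sharp subset of $X$.*
2. *$M$ is homeomorphic to a subset of $V_\alpha(f)$ for some $f$ and some $\alpha>0$.*
3. *$h(M)\le\operatorname{Sz}(X)$.*

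*Proof.* [1 ⇒ 2]: Take for $f$ the indicator function of the uniformly sharp set.

[2 ⇒ 3]: There is nothing to prove if $\operatorname{Sz}(X)=\infty$. Otherwise put $\xi=\operatorname{Sz}(X)$. Then $K_\alpha^\xi=\emptyset$, and Part 2 of Theorem 5.2 gives $M^{(\xi)}=\emptyset$.

[3 ⇒ 1]: If $X$ is not Asplund, this is Theorem 4.3. Suppose that $X$ is Asplund. By Part 2 of Theorem A.1, $\operatorname{Sz}(X)$ is a limit ordinal. Thus $M$ is countable, and the successor ordinal $\xi=h(M)$ is strictly less than $\operatorname{Sz}(X)$. Choose $\epsilon>0$ and $v\in K_\epsilon^\xi$, and put $\alpha=\epsilon/3$.

Fix unit vectors $z\in X$ and $z^*\in X^*$ with $\langle z^*,z\rangle=1$. Apply Lemma 5.1 with

$$U=\{w\in X^*\mid|\langle w-v,z\rangle|<\alpha/6\},$$

and call the resulting compact set $M_0$. Since $M_0^{(\xi)}\ne\emptyset$, Part 3 of Theorem A.1 shows that $M_0$ contains a homeomorphic copy of $M$. We identify $M$ with this copy.

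For $x\in M$, put

$$w_x=v_x-v+z^*,\qquad\theta(x)=\varphi(x)+\langle z^*-v,x\rangle,\qquad\gamma(x)=x-\theta(x)z.$$

Then $\|w_x\|\le3$, the function $\theta$ is $3$-Lipschitz, and $\gamma$ is $4$-Lipschitz. Moreover, (9) holds with $\theta$ and $w_x$ in place of $\varphi$ and $v_x$. Since $|\langle w_x,z\rangle-1|<\alpha/6$, for $x,y\in M$ we obtain

$$\begin{aligned}
\langle w_x,\gamma(x)-\gamma(y)\rangle&\ge\theta(y)-\theta(x)-\langle w_x,y-x\rangle-\frac\alpha6|\theta(y)-\theta(x)|\\
&\ge\frac\alpha2\|x-y\|\ \ge\ \frac\alpha8\|\gamma(x)-\gamma(y)\|.
\end{aligned}$$

Hence $\gamma$ is a homeomorphism onto its image. Lemma 4.2 applies to $\gamma(M)$ with the functionals $w_x/3$. ■

REMARKS

1. In an infinite dimensional Hilbert space, the compact spaces that occur are exactly those of finite height. Szlenk (1968) constructed separable reflexive spaces of arbitrarily large countable index. Hence every countable compact metric space occurs in some separable reflexive space. No single space with separable dual admits all of them.
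2. The restriction on the dimension of $M$ is used only in Theorem 4.3. We have not determined which spaces that are not Asplund admit a Hilbert cube of uniformly sharp vertices.

## A. Quoted results

**THEOREM A.1**

1. *(Stegall, 1975) Let $Y$ be a separable Banach space with nonseparable dual, and let $0<\epsilon<1$. There are vectors $x_s\in Y$ of norm at most $2$, indexed by the finite binary words, and functionals $v_\sigma\in Y^*$ of norm at most $1$, indexed by the infinite binary words, with the following property. If $s$ is an initial segment of $\sigma$, then $|\langle v_\sigma,x_s\rangle-1|\le\epsilon$. Otherwise $|\langle v_\sigma,x_s\rangle|\le\epsilon$.*
2. *(See Lancien, 2006, and Hájek et al., 2008, Chapter 2) A Banach space $X$ is Asplund if and only if $\operatorname{Sz}(X)\ne\infty$. If $X$ is infinite dimensional and Asplund, then $\operatorname{Sz}(X)=\omega^\beta$ for some ordinal $\beta\ge1$. If $X^*$ is separable, then $\operatorname{Sz}(X)$ is countable.*
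3. *(Mazurkiewicz and Sierpiński, 1920) If $M$ is a countable compact metric space and $M^{(\zeta)}$ consists of $m$ points, $1\le m<\infty$, then $M$ is homeomorphic to the ordinal interval $[1,\omega^\zeta m]$.*
4. *(Menger and Nöbeling; see Engelking, 1978) A compact metric space of topological dimension $k<\infty$ embeds in $[0,1]^{2k+1}$.*
5. *(van den Dries, 1998, Chapter 6) A semialgebraic equivalence relation on a semialgebraic set has a semialgebraic set of representatives.*
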